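# Packet Losses Slow Distributed ADMM from Linear to Polynomial Convergence in Mean for Lipschitz Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Distributed Operator Theoretical version of the Alternating Direction Method of Multipliers (DOT-ADMM) lets a network of agents train a common model while packets are lost at random. It converges linearly in mean when its operator is globally metric subregular. For Lipschitz costs, such as the logistic, Huber and hinge losses, subregularity is only local, so linear convergence begins after a random transient. We ask how long this transient lasts. If some agent has at least three neighbors, we prove that it exceeds $k$ with probability $\Theta(k^{-\kappa})$, and that the $q$-th moment of the error is $\Theta(k^{q-\kappa})$ for $q<\kappa$. The upper bounds hold from every initial condition. The lower bounds hold from every sufficiently distant one and, for smooth costs and a large penalty, from every one that is not a fixed point. The exponent $\kappa\in(2,\infty)$ depends on the graph, the law of the losses and the relaxation parameter, but not on the data or the penalty. If no agent has three neighbors, all moments converge linearly. We also give a change of one local cost that keeps the solutions and restores linear convergence in mean square.

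## I. Introduction

In distributed learning, agents with private data exchange messages in order to minimize the sum of their costs. When the network is wireless or the agents work at different speeds, only a random subset of the messages arrives in each round. The relaxed ADMM of Bastianello, Carli, Schenato and Todescato [2] handles this without acknowledgments: an agent that misses a packet leaves the corresponding variable unchanged.

Bastianello, Deplano, Franceschelli and Johansson [1] study this method under the name DOT-ADMM. They show that global metric subregularity of its operator gives linear convergence in mean. They also introduce *eventual linear convergence*: if subregularity holds only near the solutions, the linear rate starts after a finite time $k^\star$. This paper determines how large $k^\star$ is, and what it does to the mean error, for Lipschitz costs.

### A. The transient of learning over lossy networks

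*1) Bounded gradients.* With Lipschitz costs, a network that agrees on a wrong model at distance $R$ from the solution needs about $R$ rounds to correct it. Without losses this affects only the first iterations, because the distance to the fixed points never increases.

*2) Amplification by losses.* With losses, that distance decreases only on average. We show that on every graph with a node of degree at least three, some finite sequence of losses multiplies the disagreement by a factor larger than one. Repeating it $O(\log R)$ times produces a disagreement of size $R$, and this has probability polynomial in $1/R$.

*3) From disagreement to a wrong consensus.* A lossy round does not preserve the network average. A large disagreement can therefore turn into agreement on a wrong model. An event that lasts $O(\log R)$ rounds then takes about $R$ rounds to undo.

### B. Review of the state-of-the-art

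Almost sure convergence of randomized ADMM and of random block-coordinate iterations is proved in [2]–[4]. Linear rates in mean are known under contractivity [5], under global subregularity [1], and locally for strongly convex, twice differentiable costs [2].

For piecewise linear-quadratic problems, subregularity holds on bounded sets. The linear rates in mean of [6], [7] for such problems assume compact domains, and [7, Remark 4.5] attributes this to the lack of control over rare, distant excursions. Lu and Yang [8] show that global subregularity fails for linear programs, and prove a high-probability rate for a restarted method. The recent work [9] also notes that the time of entry into the region of a local error bound depends on the realization.

For Huber and logistic regression, [1, Propositions 3 and 4] assert global subregularity, and hence a linear rate in mean. We show that both assertions fail. To our knowledge, the true rate has not been determined, and rare excursions have not been shown to change it.

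Power laws caused by multiplicative noise go back to Kesten [10]. They are known for the stationary laws of stochastic gradient descent [11] and of Kalman filtering with packet losses [12]. Our exponent solves an equation of Kesten's type. Here, however, the iterates converge to an exact solution, and the power law describes the time they take. The mechanism resembles the busy period of a queue with heavy-tailed jobs [13]. Divergent schedules for asynchronous linear iterations go back to [14]. Our proofs use the weighted norm of [3], [4], Protasov's invariant norms [15], and the good-$\lambda$ method [16].

### C. Main contributions

- We find the exact order of the tail of $k^\star$ and of the moments of the error. The exponent does not depend on the data (Theorem 1).
- We identify the graphs on which convergence in mean is linear from every initial condition. Without self-loops, they are exactly the paths and the cycles (Theorems 1 and 2).
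- We show that the exponent is of order $1/\alpha$ for a small relaxation parameter $\alpha$, and that the mean square error can decay more slowly than any given power of $k$ (Proposition 1).
- We verify the assumptions for standard learning problems and give a remedy (Propositions 2–4).

### D. Outline

Section II states the problem. Section III recalls the algorithm, then states, discusses and proves the results. Section IV treats the examples, and Section V concludes. The supporting results are proved in the appendices.

## II. Preliminaries and problem formulation

### A. Preliminaries

*1) Networks and graphs.* Let $\mathcal G$ be a connected undirected graph on $n\ge2$ nodes, without multiple edges. Either no node has a self-loop, as in [2], or every node has one, as in [1]. Node $i$ has neighbor set $\mathcal N_i$ and degree $\eta_i=|\mathcal N_i|$, and $\bar\eta=\max_i\eta_i$. The set of *links* is $\mathcal L=\{(i,j):j\in\mathcal N_i\}$, and $\xi=|\mathcal L|$.

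A state $z$ has a block $z_{ij}\in\mathbb R^p$ for each link, held by agent $i$. Matrices indexed by links act separately on each of the $p$ coordinates. We write
$$\bar z_i=\frac1{\eta_i}\sum_{j\in\mathcal N_i}z_{ij},\qquad m(z)=\frac1\xi\sum_{(i,j)\in\mathcal L}z_{ij}.$$
A *circulation* is a state with $z_{ij}=-z_{ji}$ on all links and $\bar z_i=0$ at all nodes. The circulations form a subspace $\mathcal C$.

*2) Operator theory.* The Euclidean distance to a set $\mathcal X$ is $d_{\mathcal X}$, and $d_{\mathsf T}$ is the distance to the fixed point set $\operatorname{fix}(\mathsf T)$. An operator $\mathsf T$ is *globally metric subregular* if, for some $\gamma$ and all $z$,
$$d_{\mathsf T}(z)\le\gamma\|z-\mathsf T(z)\|.\tag{1}$$
It is *locally metric subregular* if each fixed point has a neighborhood on which (1) holds for some $\gamma$. For continuous $\mathsf T$, compactness then gives (1) on every bounded set.

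### B. Problem formulation

The agents minimize $f=\sum_if_i$, whose set of minimizers is $\mathcal X^\star$. Costs are static, and computations and delivered packets are exact.

**Assumption 1.** Each $f_i:\mathbb R^p\to\mathbb R$ is convex and $\ell$-Lipschitz, and $\mathcal X^\star$ is nonempty and bounded.

By convexity, $f(y)-\min f\ge c\|y\|-C$ for some $c,C>0$.

## III. Algorithm and convergence results

Fix a relaxation $\alpha\in(0,1)$ and a penalty $\rho>0$. DOT-ADMM is defined by
$$\begin{aligned}\mathsf F_i(z)&=\arg\min_x\Big\{f_i(x)+\tfrac{\rho\eta_i}2\|x-\bar z_i/\rho\|^2\Big\},\\ \mathsf T_{ij}(z)&=(1-\alpha)z_{ij}+\alpha\big(2\rho\mathsf F_j(z)-z_{ji}\big).\end{aligned}\tag{2}$$
A *pattern* is a diagonal $0/1$ matrix $B$ whose entry at link $(i,j)$ is $1$ when the packet from $j$ reaches $i$. From a deterministic $z(0)$, the iteration is
$$z(k+1)=z(k)+B(k+1)\big(\mathsf T(z(k))-z(k)\big),\qquad x_i(k)=\mathsf F_i(z(k)).\tag{3}$$
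The index of $x$ is shifted by one relative to [1].

**Assumption 2.** The patterns $B(k)$ are i.i.d., and every pattern has positive probability.

This covers independent losses with probabilities in $(0,1)$, with or without random activation of the agents. We write $p_{ij}$ for the probability that link $(i,j)$ is updated, and $\pi$ for the smallest probability of a pattern.

**Assumption 3.** $\mathsf T$ is locally metric subregular.

We first separate the network from the data. For $x_i=\mathsf F_i(z)$, optimality in (2) gives $g_i:=\eta_i(\bar z_i-\rho x_i)\in\partial f_i(x_i)$. Define $(Uz)_{ij}=2\bar z_j-z_{ji}$ and $H=I-U$. The residual is
$$e(z):=\frac{z-\mathsf T(z)}\alpha=Hz+b(z),\qquad b_{ij}(z)=\frac{2g_j}{\eta_j},\qquad\|b(z)\|\le2\sqrt n\,\ell.\tag{4}$$

The matrix $U$ is orthogonal, being a reflection followed by a permutation. The kernel $\mathcal K$ of $H$ is the sum of $\mathcal C$ and the constant states, and the range of $H$ is $\mathcal R=\mathcal K^\perp$. In particular,
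$$\sum_{(i,j)}e_{ij}(z)=2\sum_ig_i.\tag{5}$$

The matrices $M(k)=I-\alpha HB(k)$ map $\mathcal R$ into itself. Using the operator norm on $\mathcal R$ with $p=1$, define
$$\lambda_q=\lim_{k\to\infty}\big(\mathbb E\|M(k)\cdots M(1)\|^q\big)^{1/(qk)},\qquad\kappa=\sup\{q>0:\lambda_q<1\}.\tag{6}$$
The limit exists by submultiplicativity. The *network exponent* $\kappa$ depends only on $\mathcal G$, $\alpha$ and the law of the patterns.

For a rate $\mu\in(0,1)$, the transient time is
$$k^\star=\inf\{k:\ d_{\mathsf T}(z(h))\le\mu^h\text{ for all }h\ge k\}.\tag{7}$$

### A. Convergence results

Constants hidden by $O$, $\Omega$ and $\Theta$ may depend on the problem, the parameters, $q$ and $z(0)$.

**Theorem 1 (Polynomial convergence).** *Let Assumptions 1–3 hold and $\bar\eta\ge3$. Then $2<\kappa<\infty$, and there is $\mu\in(0,1)$ for which the following hold.*

*i) For every $z(0)$, every agent $i$ and every $q\in(0,\kappa)$,*
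$$\mathbb P[k^\star>k]=O(k^{-\kappa}),\qquad\mathbb E\,d_{\mathcal X^\star}(x_i(k))^q=O(k^{q-\kappa}).\tag{8}$$

*ii) If $d_{\mathsf T}(z(0))$ is sufficiently large, then*
$$\mathbb P\big[d_{\mathcal X^\star}(x_i(k))\ge k\text{ for all }i\big]=\Omega(k^{-\kappa}),\tag{9}$$
*and both bounds in (8) hold with $\Theta$. If the gradients $\nabla f_i$ are $L$-Lipschitz and $\rho\ge c_0L$, the same is true for every $z(0)\notin\operatorname{fix}(\mathsf T)$. The constant $c_0$ depends only on $\mathcal G$ and $\alpha$.*

*iii) Every $z(0)$ satisfies either (9) or the conclusion of Theorem 2.*

**Corollary 1 (Particular cases).** *For the initial conditions of Theorem 1 ii), the iterates converge linearly almost surely, but:*

- *the mean error and the mean optimality gap $\mathbb Ef(x_i(k))-\min f$ are $\Theta(k^{1-\kappa})$;*
- *the mean square error is $\Theta(k^{2-\kappa})$;*
- *the moments of the error of order $q>\kappa$ tend to infinity.*

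**Theorem 2 (Linear convergence).** *Let Assumptions 1–3 hold and $\bar\eta\le2$. There is $\mu\in(0,1)$ such that, for every $z(0)$, $i$ and $q>0$, both $\mathbb P[k^\star>k]$ and $\mathbb E\,d_{\mathcal X^\star}(x_i(k))^q$ decay geometrically.*

**Proposition 1 (Size of the exponent).**

*i) For a fixed graph with $\bar\eta\ge3$ and a fixed law satisfying Assumption 2, $\kappa=\Theta(1/\alpha)$ as $\alpha\to0$.*

*ii) For every $q>2$ there are a tree, an $\alpha\in(0,1)$ and independent losses for which $\kappa\le q$.*

### B. Discussion of the results

*1) The mean rate is not a local property.* For smooth costs and $\rho\ge c_0L$, Theorem 1 applies arbitrarily close to the solution. The curvature at the solution affects $\mu$, but it has no effect on the exponent of the mean error.

*2) Comparison with [1].* Under Assumption 1, $\mathsf T$ is never globally subregular. On constant states the residual (4) is bounded, while $d_{\mathsf T}$ is unbounded. Propositions 3 and 4 of [1] rest on its Proposition 1, which fails for the scalar map $z\mapsto z-\max\{-1,\min\{z,1\}\}$. Corollary 1 shows that no other argument can recover the linear rate in mean. It also shows that the last claim of [1, Theorem 4] cannot hold with a deterministic $k^\star$. This does not concern least squares or the ridge-regularized experiments of [1], which lie outside Assumption 1.

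*3) Scope.* We have no closed form for $\kappa$. When it is large, long transients are very rare, and an average over a few simulated runs need not reveal them. The lower bounds use Assumption 2 and are not claimed for protocols that exclude some patterns.

### C. Proofs of the results

Below, $c$ and $C$ are positive constants that may change from line to line. Unless stated otherwise, they do not depend on the state. The random successor of $z$ is $z^+$, and $M$ is a copy of $M(1)$.

Let $\Phi(z)$ be the distance from $z$ to $\operatorname{fix}(\mathsf T)$ in the weighted norm $\|z\|_w^2=\sum\|z_{ij}\|^2/p_{ij}$, so that $d_{\mathsf T}\le\Phi\le Cd_{\mathsf T}$. The *disagreement* $r=Hz$ satisfies
$$r^+=Mr-\alpha HBb(z),\tag{10}$$
where the last term is bounded. We call a state *excitable* if $\|e\|$ is unbounded on the set of states reachable from it by finite sequences of patterns. By (4), this is equivalent to $\|r\|$ being unbounded on that set.

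The proofs use four supporting results.

**Lemma 1.** *Under Assumptions 1–3, there is $\delta>0$ such that, for every $z$,*
$$\begin{gathered}d_{\mathcal X^\star}(\mathsf F_i(z))\le C\Phi(z),\qquad\|\rho\mathsf F_i(z)-m(z)\|\le C(1+\|r\|),\\ \Phi(z)\le C(1+\|r\|+\|m(z)\|),\end{gathered}\tag{11}$$
$$|\Phi(z^+)-\Phi(z)|\le C\min\{\Phi(z),1+\|r\|\},\tag{12}$$
$$\mathbb E\,\Phi(z^+)^2\le\Phi(z)^2-\alpha(1-\alpha)\|e(z)\|^2,\tag{13}$$
$$\mathbb E\,\Phi(z^+)\le\Phi(z)-2\delta\min\{\Phi(z),1\}.\tag{14}$$

*Proof.* See Appendix A. ∎

**Theorem 3.** *Under Assumption 2, $\kappa>2$. For each $q\in[2,\kappa)$ there are $\theta_q<1$ and a norm $|\cdot|_q$ on $\mathcal R$ such that*
$$\mathbb E|Mr|_q^q\le\theta_q^q\,|r|_q^q.\tag{15}$$
*If $\bar\eta\ge3$, then the following also hold.*

*i) $\kappa<\infty$, and there is a norm $|\cdot|_\kappa$ on $\mathcal R$ such that*
$$\mathbb E|Mr|_\kappa^\kappa=|r|_\kappa^\kappa.\tag{16}$$

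*ii) There is $N=N(\mathcal G,\alpha)$ such that every $e\in(\mathbb R^p)^{\mathcal L}$ admits a product $\Pi$ of at most $N$ matrices $I-\alpha HB$ with $\|\Pi e\|\ge3\|e\|$.*

*Proof.* See Appendix B. ∎

**Lemma 2.** *Let Assumptions 1–3 hold, let $R_0$ be sufficiently large, and let $\tau$ be the first $k\ge1$ with $\|r(k)\|\le R_0$. For some $\theta<1$,*
$$\mathbb E\|r(k)\|^2\le C(1+\theta^k\|r(0)\|^2),\qquad\mathbb P[\tau>k]\le C\theta^k(1+\|r(0)\|).\tag{17}$$
*Let $\sigma_R$ be the first $k$ with $\|r(k)\|\ge R$. If $\bar\eta\ge3$, then as $R\to\infty$,*
$$\mathbb P[\sigma_R<\infty]=O(R^{-\kappa}),\tag{18}$$
$$\mathbb P[\sigma_R\le\sqrt R\,]=\Omega(R^{-\kappa})\quad\text{if }z(0)\text{ is excitable}.\tag{19}$$

*Proof.* See Appendix C. ∎

**Lemma 3.** *The initial conditions described in Theorem 1 ii) are excitable.*

*Proof.* See Appendix D. ∎

#### 1) Reduction to one random variable

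Write $\Phi_k=\Phi(z(k))$. Fixed points are absorbing. Set $\zeta_k=-\delta$ if $\Phi_k=0$, and otherwise
$$\zeta_k=(1+1/\Phi_k)(\Phi_{k+1}-\Phi_k)+\delta.$$
By (14), the conditional mean of $\zeta_k$ given the past is at most $-\delta$. By (12), $|\zeta_k|\le C(1+\|r(k)\|)$. Define
$$S_k=\sum_{h<k}\zeta_h,\qquad S^*=\sup_{k\ge0}S_k,\qquad Y=2\Phi_0+S^*.$$

Since $\log t\le t-1$, we have $\Phi_k+\log\Phi_k\le Y-\delta k$ whenever $\Phi_k>0$. Hence $\Phi_k\le\exp(Y-\delta k)$ and $\Phi_k\le1+Y$. With $\mu=\exp(-\delta/2)$,
$$\begin{aligned}\mathbb P[k^\star>k]&\le\mathbb P[Y>\delta k/2],\\ \mathbb E\,\Phi_k^q&\le\mu^{qk}+\mathbb E\big[(1+Y)^q\,\mathbf 1_{Y>\delta k/2}\big].\end{aligned}\tag{20}$$
By (11), all the upper bounds now follow from bounds on the tail of $S^*$.

#### 2) Proof of Theorem 1 i)

Let $D_k$ be the martingale part of $S_k$, so that $S_k\le D_k-\delta k$. Chow's inequality [17] states that, for a square-integrable martingale with $D_0=0$ and positive nondecreasing $a_k$,
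$$\mathbb P[\exists k:|D_k|\ge a_k]\le\sum_{k\ge1}\mathbb E(D_k-D_{k-1})^2/a_k^2.$$
Taking $a_k=R+\delta k$ and using (17) gives, for every initial state and $R\ge1$,
$$\mathbb P[S^*>R]\le C_1\Big(\frac1R+\frac{\|r(0)\|^2}{R^2}\Big).\tag{21}$$

Now fix $z(0)$ and put $u(R)=\mathbb P[S^*>R]$. Suppose that $S^*>3R$ and $\sup_k\|r(k)\|<\varepsilon R$. When $S_k$ first exceeds $R$, it is at most $R+C(1+\varepsilon R)$. This is at most $2R$ for small $\varepsilon$ and large $R$, so $S_k$ must later increase by more than $R$. The strong Markov property and (21) yield
$$u(3R)\le\mathbb P[\sigma_{\varepsilon R}<\infty]+C_1(R^{-1}+\varepsilon^2)\,u(R).$$

Fix $\varepsilon$ so that $C_1(R^{-1}+\varepsilon^2)\le3^{-\kappa}/2$ for large $R$. By (18),
$$(3R)^\kappa u(3R)\le O(1)+\tfrac12R^\kappa u(R).$$
Iterating, and using that $u$ is nonincreasing, gives $u(R)=O(R^{-\kappa})$. Together with (20), this proves (8). ∎

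#### 3) Proof of Theorem 1 ii) and Corollary 1

By Lemma 3, it suffices to prove (9) for excitable $z(0)$. Let $R=Ak$, where the constant $A$ is chosen below and $k$ is large.

*[A large disagreement]* By (19), with probability $\Omega(k^{-\kappa})$ we have $\sigma_R\le\sqrt R$. At that time $R\le\|r\|\le CR$, by (10).

*[A wrong consensus]* Some link $a$ then has $\|r_a\|\ge R/\sqrt\xi$. The empty pattern leaves $m(z)$ unchanged, while updating only $a$ changes it by $-\alpha e_a/\xi$. With $c_1=\alpha/(8\xi^{3/2})$, one of these two patterns therefore gives $\|m(z)\|\ge3c_1R$.

Follow this pattern by $J$ lossless rounds. By (5), each of them changes $m(z)$ by a bounded amount. The identity
$$\|(I-\alpha H)r\|^2=\|r\|^2-\alpha(1-\alpha)\|Hr\|^2$$
shows that $I-\alpha H$ is a strict contraction on $\mathcal R$. Given $\varepsilon>0$, we can thus choose $J=J(\varepsilon)$ so that, for large $R$, we reach at a time $k'\le k$ a state with
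$$\|m(z(k'))\|\ge2c_1R,\qquad\|r(k')\|\le\varepsilon R.$$
This stage has conditional probability at least $\pi^{J+1}$.

*[A slow return]* By (4) and (11),
$$\max_i\|\rho x_i(k)-m(z(k'))\|\le C\sum_{h=k'}^k(1+\|r(h)\|).$$
By (17), the conditional mean of the right side is at most $C_2(k+\varepsilon R)$, where $C_2$ does not depend on $A$ or $\varepsilon$. Choose $\varepsilon=c_1/(4C_2)$ and $A=\max\{4C_2,2\rho\}/c_1$. By Markov's inequality, the right side is at most $c_1R$ with conditional probability at least $1/2$. In that case $\|x_i(k)\|\ge2k$ for all $i$. Since $\mathcal X^\star$ is bounded, (9) follows.

For large $k$, the event in (9) implies $k^\star>k$. It also contributes $\Omega(k^{q-\kappa})$ to the $q$-th moment, for every $q>0$. For the optimality gap, use that $f$ is Lipschitz and grows at least linearly. ∎

#### 4) Proof of Theorem 2 and Theorem 1 iii)

Here the constants may depend on $z(0)$. Suppose that $\bar\eta\le2$, or that $z(0)$ is not excitable. We claim that, along every sequence of patterns,
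$$\|z(k+t)-z(k)\|\le C(\|r(k)\|+t)\quad\text{for all }k,t.\tag{22}$$

If $z(0)$ is not excitable, the steps are bounded and (22) is immediate. If $\bar\eta\le2$, then $U$ is a permutation matrix, so $I-\alpha BH$ is row-stochastic. Write $z(k)=z'+z''$ with $z'\in\mathcal K$ and $\|z''\|\le C\|r(k)\|$. Since
$$z^+-z'=(I-\alpha BH)(z-z')-\alpha Bb(z),$$
the largest block norm of $z-z'$ grows by at most a constant per round. This proves (22).

By (12) and (22), $|S_{k+t}-S_k|\le C(\|r(k)\|+t)$. Take $R_0\ge\|r(0)\|$, and let $0=\tau_0<\tau_1<\cdots$ be the times at which $\|r\|\le R_0$. By (17), the gaps $t_h=\tau_{h+1}-\tau_h$ have uniformly geometric conditional tails.

Between $\tau_h$ and $\tau_{h+1}$ we have $|S_k-S_{\tau_h}|\le Ct_h$. Optional stopping and dominated convergence show that $X_h=S_{\tau_{h+1}}-S_{\tau_h}$ has conditional mean at most $-\delta$. For small $s>0$, a second-order expansion then bounds the conditional mean of $\exp(sX_h)$ by $1-s\delta/2$. Therefore
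$$\mathbb E\exp(sS^*)\le\sum_h\mathbb E\exp(sS_{\tau_h}+sCt_h)\le C\sum_h(1-s\delta/2)^h<\infty.$$
Both bounds in (20) thus decay geometrically. ∎

## IV. Tutorial examples: robust and logistic regression

Agent $i$ holds samples $(a_{i,h},y_{i,h})$, and $f_i$ is the sum of their losses. For labels $y_{i,h}=\pm1$, we say that the data *overlap* if no $u\ne0$ satisfies $y_{i,h}a_{i,h}^\top u\ge0$ for all samples in the network.

### A. Robust regression and the hinge loss

**Proposition 2.** *Assumptions 1 and 3 hold for the Huber and absolute losses if the features span $\mathbb R^p$, and for the hinge loss if the data overlap.*

*Proof.* The costs are convex and Lipschitz, and the stated conditions make $f$ coercive. The costs are also piecewise linear-quadratic, so the graph of $z\mapsto z-\mathsf T(z)$ is a finite union of polyhedra. By Robinson's theorem [18], a set-valued map with such a graph is locally upper Lipschitz at every point. Applied to the inverse map at $0$, this gives Assumption 3. ∎

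### B. Logistic regression

**Proposition 3.** *Assumptions 1 and 3 hold for the loss $\log(1+\exp(-y_{i,h}a_{i,h}^\top x))$ if the data overlap.*

*Proof.* The costs and their gradients are Lipschitz. Overlap makes $f$ coercive and forces the features to span $\mathbb R^p$. Hence $f$ has a unique minimizer $x^\star$, and $\nabla^2f(x^\star)\succ0$.

Let $z$ be near a fixed point $z^\star$. From $e_{ij}-e_{ji}=2\rho(x_i-x_j)$ and connectivity, $\|x_i-x_1\|\le C\|e\|$. Then (5) gives $\|\nabla f(x_1)\|\le C\|e\|$, so $\|x_i-x^\star\|\le C\|e\|$ for all $i$. By (4) and $\bar z_i=\rho x_i+g_i/\eta_i$, both $H(z-z^\star)$ and $m(z-z^\star)$ are $O(\|e\|)$. The linear map $(H,m)$ has kernel $\mathcal C$, and $z^\star+\mathcal C\subseteq\operatorname{fix}(\mathsf T)$. Thus $d_{\mathsf T}(z)\le C\|e\|$. ∎

### C. Restoring the linear rate

**Proposition 4.** *Let Assumptions 1–3 hold, and let $\mathcal B$ be a closed ball with $\mathcal X^\star$ in its interior. Replace $f_1$ by $f_1+\frac\epsilon2d_{\mathcal B}^2$, for any $\epsilon>0$. Then the solutions are unchanged, the new operator is globally metric subregular, and DOT-ADMM converges linearly in mean square.*

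*Proof.* The added term is nonnegative and vanishes near $\mathcal X^\star$. So the minimizers, the fixed points (see Appendix A) and the operator near them are unchanged. As in Appendix A, (1) holds on each set $\{d_{\mathsf T}\le R\}$.

Now $g_1=\epsilon x_1+O(1)$, and the other $g_i$ are bounded. By (5), $\|x_1\|\le C(1+\|e\|)$. The same bound follows for $b(z)$, $Hz$ and $\bar z_1$, and then for $m(z)$, since $\|m(z)-\bar z_1\|\le C\|Hz\|$. The last inequality in (11) gives $d_{\mathsf T}\le C(1+\|e\|)$, which is (1) for large $d_{\mathsf T}$. Inequality (13) uses only convexity of the costs, and now gives $\mathbb E\Phi(z^+)^2\le(1-c)\Phi(z)^2$. ∎

## V. Conclusions

For Lipschitz costs, the transient of DOT-ADMM over a lossy network can have a power-law tail exactly when some node has degree at least three. That tail determines the mean convergence rate, and its exponent does not depend on the data. It remains open to find the rate for costs whose growth lies between linear and quadratic, and to decide which initial conditions near the solution are excitable when the penalty is small.

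## Appendix A: Proof of Lemma 1

*[Fixed points]* A state is fixed exactly when $z_{ij}+z_{ji}=2\rho x_j$ on all links. Then all $x_i$ equal one point $x^\star$, and (5) gives $\sum_ig_i=0$, so $x^\star\in\mathcal X^\star$. Thus the fixed points are the states $z_{ij}=\rho x^\star+w_{ij}$ with
$$x^\star\in\mathcal X^\star,\qquad w_{ij}=-w_{ji},\qquad\sum_jw_{ij}\in\partial f_i(x^\star).$$
Such states exist: at a minimizer there are subgradients with zero sum, and on a connected graph they are the node sums of some antisymmetric $w$.

Adding a circulation changes neither $e$ nor $\Phi$. The map $(H,m)$ has kernel $\mathcal C$ and is bounded on $\operatorname{fix}(\mathsf T)$, so this set is bounded modulo $\mathcal C$. Assumption 3 therefore gives (1) on every set $\{\Phi\le R\}$.

*[Inequalities (11) and (12)]* The first bound in (11) holds because $\mathsf F_i$ is Lipschitz. The second holds because the linear map $z\mapsto\bar z_i-m(z)$ vanishes on $\mathcal K$ and $g_i$ is bounded. The third holds because $(H,m)$ has kernel $\mathcal C$.

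For two states, let $\Delta$ denote differences. Expanding the square gives
$$\|\Delta z-\Delta e\|^2=\sum_{(i,j)}\|2\rho\Delta x_j-\Delta z_{ji}\|^2=\|\Delta z\|^2-4\rho\sum_i\langle\Delta x_i,\Delta g_i\rangle.$$
The last sum is nonnegative, so $\|e(z)\|\le2d_{\mathsf T}(z)$. Together with (4) and $\|z^+-z\|\le\|e(z)\|$, this gives (12).

*[Descent]* Let $z^\star$ be the fixed point nearest to $z$ in the weighted norm, and put $\Gamma=\sum_i\langle x_i-x^\star,g_i-g_i^\star\rangle\ge0$. Taking expectations link by link,
$$\begin{aligned}\mathbb E\|z^+-z^\star\|_w^2&=\Phi(z)^2-\|z-z^\star\|^2+\|\mathsf T(z)-z^\star\|^2\\&=\Phi(z)^2-\alpha(1-\alpha)\|e\|^2-4\alpha\rho\,\Gamma.\end{aligned}\tag{23}$$
This proves (13).

Put $y=m(z)/\rho$. Convexity, the Lipschitz bound and $\sum_ig_i^\star=0$ give
$$\Gamma\ge f(y)-\min f-2\ell\sum_i\|x_i-y\|\ge c\,\Phi(z)-C(1+\|e\|),$$
where the second step uses (4), (11) and the linear growth of $f$. The total decrease in (23) is therefore at least $c\Phi-C$. On any set $\{\Phi\le R\}$ it is at least a multiple of $\Phi^2$, by (1). Hence it is at least $4\delta\min\{\Phi^2,\Phi\}$ everywhere, for some $\delta>0$. Jensen's inequality gives (14). ∎

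## Appendix B: Proof of Theorem 3

We take $p=1$. For general $p$, sum the $q$-th powers of the norms over the coordinates.

*[Moments]* The weighted distance from $z$ to $\mathcal K$ is a norm $\nu(r)$ of $r=Hz$. Identity (23) with zero costs gives
$$\mathbb E\,\nu(Mr)^2\le\nu(r)^2-\alpha(1-\alpha)\|r\|^2,\tag{24}$$
so $\lambda_2<1$. The function $q\log\lambda_q$ is convex, and it is finite because $M$ is bounded and $\mathbb P[M=I]>0$. Thus $\lambda_q$ is continuous. It is also nondecreasing, by Jensen's inequality. Hence $\kappa>2$, $\lambda_q<1$ for $q<\kappa$, and $\lambda_\kappa=1$ if $\kappa<\infty$.

For $q\ge2$ and $\theta>\lambda_q$, define a norm by
$$|r|_{q,\theta}^q=\sum_{k\ge0}\theta^{-qk}\,\mathbb E\|M(k)\cdots M(1)r\|^q.$$
It satisfies
$$\mathbb E|Mr|_{q,\theta}^q=\theta^q\big(|r|_{q,\theta}^q-\|r\|^q\big),\tag{25}$$
which proves (15). From now on $\bar\eta\ge3$.

*[Irreducibility]* Let $\mathcal W\ne\{0\}$ be a subspace of $\mathcal R$ invariant under all $I-\alpha HB$. We show that $\mathcal W=\mathcal R$.

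Let $\mathcal J$ be the set of links on which some vector of $\mathcal W$ is nonzero, and let $\mathbf 1_a$ be the unit vector of link $a$. Updating only $a$ changes $r$ by $-\alpha r_aH\mathbf 1_a$. Hence $H\mathbf 1_a\in\mathcal W$ for $a\in\mathcal J$, and $U$ preserves the vectors supported on $\mathcal J$. Being orthogonal, $U$ also preserves those supported on the complement. So two links joined by a nonzero entry of $U$ are either both in $\mathcal J$ or both outside it.

The entry in row $(i,j)$ and column $(j,h)$ is $2/\eta_j$ if $h\ne i$, and $2/\eta_j-1$ if $h=i$. Call a node *uniform* if all links into and out of it lie on the same side of $\mathcal J$. Nodes with $\eta_j\ne2$ are uniform. If $\mathcal N_j=\{i,h\}$ and $i$ is uniform, then so is $j$, because $(i,j)$ is joined to $(j,h)$ and $(h,j)$ to $(j,i)$. By connectivity all nodes are uniform. Thus $\mathcal J=\mathcal L$ and $\mathcal W=\mathcal R$.

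*[Relaxing a set of links]* The map $z\mapsto Hz$ identifies the action of $I-\alpha BH$ modulo $\mathcal K$ with that of $I-\alpha HB$ on $\mathcal R$. We construct a divergent schedule for the former.

Let $B$ update a set $S$ of links. Repeating $B$ gives the iteration
$$z_S\leftarrow(1-\alpha)z_S+\alpha(U_{SS}z_S+U_{SS^c}z_{S^c}).$$
If $U_{SS}^\top v=v$, then orthogonality of $U$ forces $U_{SS^c}^\top v=0$. So $U_{SS^c}z_{S^c}$ lies in the range of $I-U_{SS}$, and the iteration has a fixed point. Being averaged, it converges. We call the limit map *relaxing $S$*. It leaves the other links unchanged and enforces $z_{ij}+z_{ji}=2\bar z_j$ on $S$.

Suppose that we relax all links inside a proper connected set $W$ of nodes. Then $\bar z_i$ takes a common value on $W$. Summing all variables held by $W$ shows that this value is the mean of the variables that $W$ holds on its cut edges.

*[Choice of a cut]* There is a partition of the nodes into two connected sets $W,W'$ of one of the following kinds.

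- (a) The cut edges have distinct endpoints in $W'$, all of degree at least three.
- (b) There are two cut edges. They have distinct endpoints in $W$ and a common endpoint in $W'$, of degree at least three.

If all degrees are at least three, let $W$ be a leaf of a spanning tree. This gives (a). The same choice works with self-loops: then $n\ge3$, and each endpoint in $W'$ is adjacent to $W$, to itself and to another node of $W'$.

In the remaining case, take a component of the subgraph induced by the nodes of degree at most two. It is a path, attached by one or two edges to nodes of degree at least three. If one of these edges is a bridge, cut along it, which gives (a). Otherwise the complement of the path is connected, and taking the path as $W$ gives (a) or (b).

*[A divergent schedule]* Number the cut edges $h=1,\dots,s$. On edge $h$, let $u_h$ be the variable held by $W'$ and $v_h$ the one held by $W$. Bars denote means over the cut. Let $t_h\le2/3$ be $2$ divided by the degree of the endpoint in $W'$. The linear functions
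$$\Delta_h=2\bar v-v_h-u_h$$
vanish on constants and on circulations, hence on $\mathcal K$.

Start with $v_h=1$ and all other variables zero. Then $\Delta_h=1$, and $\bar z_j=\bar u$ on $W'$. One cycle consists of three steps.

1. Relax the links inside $W$.
2. In case (a), relax all the $u_h$ and then all the $v_h$. In case (b), relax $u_1,v_1,u_2,v_2$ in this order.
3. Relax the links inside $W'$, which restores $\bar z_j=\bar u$ there.

Let primes denote values after the cycle. Step 2 gives $u_h'=u_h+\Delta_h$ and $u_h'+v_h'=2\bar u+\omega_h$. In case (a), $\omega_h=t_h\Delta_h$. In case (b), with $t=t_1=t_2$, we have $\omega_1=t\Delta_1$ and $\omega_2=t(\Delta_1+\Delta_2)$. Substitution gives $\Delta_h'=2\bar\omega-\omega_h-2\bar\Delta$, that is,
$$\text{(a)}\quad-\Delta_h'=t_h\Delta_h+\frac2s\sum_l(1-t_l)\Delta_l,\qquad\text{(b)}\quad-\Delta'=\begin{pmatrix}1-t&1-t\\1-t&1\end{pmatrix}\Delta.$$

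Both matrices have positive entries and Perron root larger than one. In (a), the column sums are $2-t_h\ge4/3$. In (b), the matrix is symmetric, with a diagonal entry $1$ and a nonzero off-diagonal entry. So $\Delta$ grows geometrically, and the cycle has spectral radius larger than one modulo $\mathcal K$.

The cycle is a limit of finite products. By continuity, some product of $N_0$ patterns has spectral radius $\varrho>1$ on $\mathcal R$. Repeating this product gives
$$\lambda_q^{qN_0}\ge\pi^{N_0}\varrho^q.\tag{26}$$
Hence $\kappa<\infty$.

*[Invariant norm]* We include the argument for this case of [15]. Since $\lambda_\kappa=1$, submultiplicativity gives $\mathbb E\|M(k)\cdots M(1)\|^\kappa\ge1$ for every $k$. The maximum of $|\cdot|_{\kappa,\theta}$ on the unit sphere therefore tends to infinity as $\theta\downarrow1$. Divide by this maximum. By the Arzelà–Ascoli theorem, a subsequence converges to a nonzero seminorm, which satisfies (16) by (25). Its kernel is invariant under all patterns, so it is a norm.

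*[Amplification]* The vectors of $\mathcal R$ with bounded orbit form a proper invariant subspace, which must be $\{0\}$. Let $e\in\mathbb R^{\mathcal L}$ have $e_a\ne0$. Then $e$ and its image under the update of $a$ differ by the nonzero vector $\alpha e_aH\mathbf 1_a\in\mathcal R$. So $e$ has an unbounded orbit too.

For $p>1$, apply this to a nonzero coordinate. Compactness of the unit sphere gives a uniform $N$. A rotation of $\mathbb R^p$ reduces to the case $p\le\xi$, so $N$ does not depend on $p$. ∎

## Appendix C: Proof of Lemma 2

*[Return to a bounded set]* By (10), (15) and Minkowski's inequality,
$$(\mathbb E|r^+|_q^q)^{1/q}\le\theta_q|r|_q+C,\qquad2\le q<\kappa.\tag{27}$$
Iterating with $q=2$ gives the first bound in (17). For $\|r\|>R_0$, (27) gives $\mathbb E|r^+|_2\le\theta|r|_2$ with $\theta=(1+\theta_2)/2$. Hence
$$\mathbb E\big[|r(k)|_2\mathbf 1_{\tau>k}\big]\le\theta^{k-1}\,\mathbb E|r(1)|_2,$$
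which gives the second bound.

*[Two corrected martingales]* Let $\bar\eta\ge3$ and $s=\max\{2,\kappa-1\}<\kappa$. For $\|r\|>R_0$, Minkowski's inequality with (16), and (27), give
$$\big|\mathbb E|r^+|_\kappa^\kappa-|r|_\kappa^\kappa\big|\le C\|r\|^s,\qquad\mathbb E|r^+|_s^s-|r|_s^s\le-c\|r\|^s.$$
Put $V_\pm(r)=|r|_\kappa^\kappa\pm D|r|_s^s$, with $D$ large. While $\|r\|>R_0$, $V_+$ is a supermartingale and $V_-$ is a submartingale. Both are of order $\|r\|^\kappa$ at infinity. We also have $\|r^+\|\le C(1+\|r\|)$ for every state.

*[Upper bound]* By (4), we may assume that $\|r\|>R_0$ implies $\|e\|\ge1$. Choose $C_3$ so that $V_+(r^+)\le C_3$ whenever $\|r\|\le R_0$, and set
$$Z=\max\{V_+(r)-C_3,0\}+\frac{C_3}{\alpha(1-\alpha)}\Phi(z)^2.$$
If $\|r\|\le R_0$, neither term increases in mean. Otherwise the first term increases in mean by at most $C_3$, and by (13) the second decreases by at least $C_3$. So $Z$ is a nonnegative supermartingale, and its maximal inequality gives (18).

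*[Lower bound]* Let $v_0=\max_{\|r\|\le R_0}V_-(r)\ge0$. If $z(0)$ is excitable, a fixed finite sequence of patterns leads to a state with $V_-\ge v_0+1$. This sequence has positive probability.

Start from that state, and let $\sigma$ be the exit time from $\{R_0<\|r\|<R\}$. The stopped submartingale is bounded, so
$$v_0+1\le\mathbb EV_-(r(\sigma))\le v_0+CR^\kappa\,\mathbb P[\|r(\sigma)\|\ge R].$$
By (17), $\mathbb P[\sigma>\sqrt R/2]=o(R^{-\kappa})$. This proves (19). ∎

## Appendix D: Proof of Lemma 3

The residual satisfies
$$e(z^+)=(I-\alpha HB)e(z)+b(z^+)-b(z),\qquad\|I-\alpha HB\|\le3.\tag{28}$$
Apply the sequence of at most $N$ patterns that Theorem 3 ii) gives for $e=e(z)$.

*[Smooth costs]* If the gradients are $L$-Lipschitz, nonexpansiveness of the proximal map gives $\|b(z^+)-b(z)\|\le2(L/\rho)\|e(z)\|$. The final residual thus differs from $\Pi e$ by at most
$$\big((3+2L/\rho)^N-3^N\big)\|e\|.$$
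For $\rho\ge c_0L$, with $c_0$ depending only on $N$, this is at most $\|e\|$, so the residual at least doubles. Repeating shows that every state with $e\ne0$ is excitable.

*[Large residuals]* For general costs, (4) bounds the difference from $\Pi e$ by $E_0=2\cdot3^N\sqrt n\,\ell$. The same doubling argument shows that every state with $\|e\|\ge E_0$ is excitable.

*[Distant states]* Suppose that the states $z^t$ are not excitable and $d_{\mathsf T}(z^t)\to\infty$. Then $\|e\|<E_0$ on every state reachable from any $z^t$. By (11), $\|m(z^t)\|\to\infty$. Passing to a subsequence, we may assume that $m(z^t)/\|m(z^t)\|\to u$ and that $e(z^t)$ converges.

Along any fixed finite sequence of patterns, $x_i=m(z^t)/\rho+O(1)$. Convexity gives
$$f_i(x_i)-f_i(0)\le\langle g_i,x_i\rangle\le f_i(2x_i)-f_i(x_i).$$
Dividing by $\|x_i\|$ and using the Lipschitz bound, we obtain at every step of the sequence
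$$\langle g_i,u\rangle\to f_i^\infty(u):=\lim_{s\to\infty}f_i(su)/s\qquad\text{as }t\to\infty.$$
So the components along $u$ of $b(z^+)-b(z)$ in (28) tend to zero.

Let $e^\infty\in\mathbb R^{\mathcal L}$ be the limit of the components of $e(z^t)$ along $u$. By (5), its entries sum to $2\sum_if_i^\infty(u)$, which is positive because $f$ grows linearly. Thus $e^\infty\ne0$. By repeated use of Theorem 3 ii), some finite product sends $e^\infty$ to a vector of norm larger than $E_0$. For large $t$, the same patterns take $z^t$ to a state with $\|e\|>E_0$, a contradiction. ∎

## Appendix E: Proof of Proposition 1

*[Small relaxation]* In this part the constants do not depend on $\alpha\le1/2$. Let $\nu(r)=1$ and $X=\nu(Mr)^2-1$. Then $|X|\le C\alpha$, and $\mathbb EX\le-c\alpha$ by (24). When $q\alpha$ is below a small constant,
$$\mathbb E\,\nu(Mr)^q\le\mathbb E\exp(qX/2)\le1-cq\alpha+Cq^2\alpha^2<1.$$
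Hence $\kappa\ge c/\alpha$.

Conversely, $(I-\alpha BH)^{\lfloor t/\alpha\rfloor}\to\exp(-tBH)$ as $\alpha\to0$. Since the powers of $I-\alpha BH$ converge, the eigenvalue $0$ of $BH$ is semisimple and the other eigenvalues have positive real part. So $\exp(-tBH)$ tends, as $t\to\infty$, to the same spectral projector as those powers, namely the relaxation map of Appendix B. Fix a large $t$. For all small $\alpha$, (26) then holds with a fixed $\varrho>1$ and $N_0\le C/\alpha$. Hence $\kappa\le C/\alpha$.

*[Exponent close to two]* Take a node $o$ with neighbors $1,2,3$, and attach $J$ further leaves to node $3$. Links are updated independently. The $J$ variables that node $3$ holds for its leaves are updated with probability $\varepsilon$, and all other variables with probability $1/2$.

Put $u_j=z_{oj}$, $v_j=z_{jo}$ and $w=(u,v)\in\mathbb R^6$. Consider the iteration $z^+=(I-\alpha BH)z$, with all other variables initially zero. As long as none of the $J$ variables is updated, $U$ assigns the targets
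$$v_j\leftarrow2\bar u-u_j,\qquad u_1\leftarrow v_1,\qquad u_2\leftarrow v_2,\qquad u_3\leftarrow\Big(\frac2{J+1}-1\Big)v_3.$$

Consider first the limit system $\alpha=1$, $J=\infty$. Its target map is orthogonal, so $\|w(k)\|^2$ is a martingale. We claim that, from every $w\ne0$, some sequence of at most five updates changes the norm.

Suppose not. Then every state reachable in at most four steps satisfies $|u_j|=|v_j|=|2\bar u-u_j|$ for all $j$. In each such state $u\ne0$, and either $\bar u=0$ or $u_1=u_2=u_3$.

- If $u=(t,t,t)$, updating $v_3$ and then $u_3$ gives $(t,t,-t)$, which is excluded.
- If $\bar u=0$, then $u_1$ or $u_2$ is nonzero, and two updates flip its sign. The mean becomes nonzero, so we are in the first case.

This proves the claim. Since empty patterns preserve the norm, $\|w(5)\|$ is not almost surely constant. For $q>2$, strict convexity and compactness give $\mathbb E\|w(5)\|^q\ge(1+2c)\|w(0)\|^q$ for some $c>0$. By continuity, this holds with $1+c$ for some $\alpha<1$ and finite $J$.

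Choose $\varepsilon$ so that $(1-\varepsilon)^{5J}(1+c)>1$. On a tree, $\mathcal K$ consists of the constant states. So $\|Hz\|\ge c'\|w\|$ as long as the $J$ variables remain zero. Therefore
$$\mathbb E\|Hz(5k)\|^q\ge(c')^q\big((1-\varepsilon)^{5J}(1+c)\big)^k\|w(0)\|^q.$$
Thus $\lambda_q>1$, and $\kappa\le q$. ∎
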